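# Universality of Efficiency Graphs in Bicriteria Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The efficient solutions of a spanning tree or shortest path problem need not be connected under adjacency. We determine how complicated they can be with two linear criteria. Let F be any family of spanning trees of a connected graph, or of source–sink paths of an acyclic digraph. We extend the graph and choose two costs so that the efficiency graph consists of one connected component, formed by the supported solutions, and a copy of F with its adjacencies. The construction is polynomial when F is given by a coNP description. We then prove that deciding whether the efficiency graph is connected is PSPACE-complete for both problems. This holds for every fixed number of exchanges per step, and even for costs written in unary. Finally, a connected efficiency graph may have a nondominated point that is exponentially many steps away from all supported solutions.

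## 1 Introduction and General Results

We study problems of the form

$$\min\ (c^1x,\,c^2x)\quad\text{s.t.}\quad x\in X,$$

where $\emptyset\ne X\subseteq\{0,1\}^E$. A solution $y$ *dominates* $x$ if it is no worse in both criteria and better in one. An undominated solution is *efficient*, and its cost vector is a *nondominated point*. An efficient solution is *supported* if it minimizes $\lambda c^1+(1-\lambda)c^2$ for some $0<\lambda<1$.

**Definition 1** *Two solutions are adjacent if they span an edge of $\operatorname{conv}X$. They are $k$-adjacent if they are joined by a path of at most $k$ such edges. For $F\subseteq X$, let $X_k[F]$ be the graph of $k$-adjacency on $F$. When $F$ is the efficient set we write $\mathcal{EG}_k$. The efficiency graph is $\mathcal{EG}_1$.*

Connectedness of $\mathcal{EG}_1$ means that neighbourhood search can reach all efficient solutions without passing through a dominated one. Connectedness theorems hold for convex problems [13], for linear programs [10], and for the supported bases of a matroid [3]. Ehrgott and Klamroth showed that the analogous statement for all efficient solutions is false.

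**Theorem 1 ([4])** *The efficiency graphs of the bicriteria spanning tree and shortest path problems are not connected in general. A given graph can be extended to one with a disconnected efficiency graph.*

They asked whether another definition of adjacency restores connectedness, and for which problems connectedness holds. Later work gave counterexamples for knapsack, assignment and flow problems [7]. It also gave a positive result for matroids when one of the two costs is binary [8], and algorithms that move among adjacent supported solutions [1]. These results leave open whether efficiency graphs have any general structure, and whether the connected ones can be recognized.

We prove the following.

- **Universality (Theorem 2).** Every family of spanning trees, or of source–sink paths in an acyclic digraph, becomes exactly the set of unsupported efficient solutions after a suitable extension and choice of two costs. The extension is polynomial for families with a coNP description.
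- **Complexity (Theorem 3).** For both problems and every fixed $k$, deciding whether $\mathcal{EG}_k$ is connected is PSPACE-complete. Hardness holds for unary costs. It also holds, with binary encoded costs, for instances in which no two solutions tie.
- **Distances (Theorem 4).** Even if $\mathcal{EG}_1$ is connected and the costs are unary, reaching a nondominated point from the supported solutions can take exponentially many steps.
- **Other adjacencies (Theorem 5).** On certain instances of both problems, every cost-independent adjacency that guarantees connectedness must give each solution at least $|X|^{1-\varepsilon}$ neighbours.

The idea of appending groups of alternative edges comes from [4]. The closest complexity results concern sets described by explicit constraints. Gopalan et al. [6] proved that connectivity of the solutions of a 3-CNF formula is PSPACE-complete. Cardinal et al. [2] proved PSPACE-completeness of reachability among subsets with a given sum, even for small numbers. An efficient set cannot be prescribed by constraints in this way. Each unwanted solution must be dominated by another one, which may itself be efficient and create new components. Our main tool, Lemma 2, controls all these additional solutions at once.

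## 2 Combinatorial Problems

### 2.1 Paths, Trees and Chains

Two spanning trees are $k$-adjacent if one arises from the other by exchanging at most $k$ edges. Two source–sink paths of an acyclic digraph are adjacent if their symmetric difference is a single undirected cycle. For $k=1$ these are the adjacencies of [4]. All digraphs below are acyclic.

A *chain* is a sequence of finite sets, called *bundles*, whose elements are called *options*. A solution is a *word* with one option from each bundle, and its cost is the sum of the costs of these options. The polytope of a chain is a product of simplices. Hence two words are $k$-adjacent if they differ in at most $k$ bundles.

A chain is a special case of both problems.

- **Shortest paths.** Represent each option of bundle $i$ by its own two-arc path from node $v_{i-1}$ to node $v_i$. The digraph is series-parallel.
- **Spanning trees.** Represent a bundle with $m$ options by a cycle of length $m$, and join consecutive cycles by bridges. Choosing an option means deleting its edge, so the edge receives the negative of the option's cost. If all bundles have at least three options, we can arrange that the graph is a simple cactus of maximum degree three.

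A chain with word set $Z$ can be *attached* to a given instance, at the sink for paths and by a bridge for trees. The feasible set becomes $X\times Z$, and distances in the two factors add up.

We allow negative costs, since they can be made positive without changing cost differences between solutions. For trees, add a large constant to every edge. For paths, add a large multiple of $\pi(v)-\pi(u)$ to each arc $(u,v)$, where $\pi$ is a topological numbering.

### 2.2 An Extension with a Known Efficient Set

A set $S$ with $S\subseteq S+S$ is called *sum-full*. Every finite nonempty sum-full set of integers has a nonempty subset with sum zero [11]. We need one in which all zero sums are long. It comes from the familiar doubling cycle modulo $2^{N+1}-1$.

**Lemma 1** *Let $N\ge2$, $M=2^{N+1}-1$ and $S=\{2^i,\ 2^i-M: 0\le i\le N\}$. With repetitions allowed in all sums:*

1. *$S\subseteq S+S$.*
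2. *No sum of at least one and at most $N$ elements of $S$ is zero.*
3. *Some sum of $N+1$ elements of $S$ is zero.*

**Proof:** For $i\ge1$ we have $2^i=2^{i-1}+2^{i-1}$ and $2^i-M=2^{i-1}+(2^{i-1}-M)$. Also $1=2^N+(2^N-M)$ and $1-M=2(2^N-M)$. This proves 1.

Modulo $M$, every element of $S$ is one of $2^0,\dots,2^N$, and two equal terms can be merged into one such term. A sum as in 2 is therefore congruent to a nonempty sum of at most $N$ distinct powers from this list. That sum lies strictly between $0$ and $M$.

For 3, take $1+2+\dots+2^{N-1}+(2^N-M)$. □

**Extension 1:** The data are a feasible set $X$, a linear map $w:\mathbb Z^E\to\mathbb Z^d$, an integer $N\ge2$, and finite sets

$$K_0,\dots,K_{N-1}\subseteq\mathbb Z^d,\qquad A_2,\dots,A_N\subseteq\mathbb Z^d\quad\text{with }0\in A_i .$$

Define

$$F_j=\{x\in X:\ w(x)\notin w(X)+K_j+A_2+\dots+A_N\},\qquad 0\le j<N. \tag{1}$$

Attach a chain of $N$ bundles with the following options. Each option has a weight in $\mathbb Z^d\times\mathbb Z\times\mathbb Z$.

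| Bundle | Option | Weight |
|---|---|---|
| every bundle | $a$ | $(0,0,0)$ |
| every bundle | $b$ | $(0,1,0)$ |
| $1$ | one for each $s\in S$ | $(0,0,s)$ |
| $1$ | one *key* for each $0\le j<N$, $\kappa\in K_j$, $s\in S+S$ | $(\kappa,j,s)$ |
| $i\ge2$ | one for each $\alpha\in A_i$, $s\in S$ | $(\alpha,0,s)$ |

Options other than $a$ and $b$, including the keys, are called *ordinary*. For a solution $(x,z)$, let $W(x,z)$ be $(w(x),0,0)$ plus the weights of the options in $z$. Let $r(z)$ be the number of letters $a$ in $z$.

We encode $W$ by one integer in the usual way. Let $U$ bound the absolute value of every coordinate of every $W(x,z)$; the sum of the absolute values of all weight entries will do. Put $\varphi(v)=\sum_{i=1}^{d+2}(2U+1)^{i-1}v_i$. For two distinct values of $W$, the last coordinate in which they differ determines which has the larger $\varphi$. The costs are the linear functions

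$$c^1=r+(N+1)\,\varphi(W),\qquad c^2=r-(N+1)\,\varphi(W). \tag{2}$$

**Lemma 2** *The efficient solutions of Extension 1 are exactly:*

1. *all $(x,z)$ with $r(z)=0$;*
2. *all $(x,z)$ such that $z\in\{a,b\}^N$ has exactly $j<N$ letters $b$ and $x\in F_j$.*

*Those of the first kind are supported, and those of the second kind are not.*

**Proof:** Since $0\le r\le N$, two solutions with different $W$ are ordered oppositely by $c^1$ and $c^2$. For two solutions with equal $W$, both cost differences equal the difference in $r$. Thus a solution is efficient if and only if it minimizes $r$ among all solutions with the same $W$. In particular, all solutions with $r=0$ are efficient.

Suppose $z$ contains both a letter $a$ and an ordinary option. By Lemma 1, the last coordinate of the ordinary option is $s'+s''$ with $s',s''\in S$. Replace that option by the one with last coordinate $s'$ and the same other coordinates. This option exists also for a key, because $S\subseteq S+S$. Replace the letter $a$ by an option of weight $(0,0,s'')$. This preserves $W$ and lowers $r$, so $(x,z)$ is dominated.

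It remains to consider $z\in\{a,b\}^N$ with $j<N$ letters $b$. Here $W(x,z)=(w(x),j,0)$. Let $(x',z')$ have the same $W$. If $z'\in\{a,b\}^N$, then $z'$ also has $j$ letters $b$, so it has the same $r$.

Otherwise the last coordinate of $W(x',z')$ is a sum of between $1$ and $N+1$ elements of $S$, where a key contributes two terms. By Lemma 1 there must be $N+1$ terms. Hence $z'$ consists of a key and $N-1$ further ordinary options, and $r(z')=0$. The middle coordinate shows that the key belongs to $K_j$. The first $d$ coordinates then show that $x\notin F_j$.

Conversely, if $x\notin F_j$, a representation of $w(x)$ as in (1), together with Lemma 1(3), gives such a solution $(x',z')$. This proves the description of the efficient set.

Solutions with $r=0$ minimize $c^1+c^2$, so they are supported. A solution of the second kind has $r>0$ and last coordinate $0$. There are solutions with $r=0$ whose last coordinate is positive, and others for which it is negative. For every $\lambda$, one of these has a strictly smaller value of

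$$\lambda c^1+(1-\lambda)c^2=r+(2\lambda-1)(N+1)\varphi(W).\qquad\square$$

Many solutions of Extension 1 have equal costs. These ties can be removed.

**Extension 2:** Assume that $w$ is injective on $X$, and use the same chain. Let $m$ be its largest bundle size. Number the options of each bundle from $0$, giving $b$ the number $0$. Let $\rho(z)<m^N$ be the integer whose base-$m$ digits are the numbers of $z_1,\dots,z_N$, with $z_1$ most significant. In (2), replace $r$ by $m^Nr+\rho$ and $N+1$ by $(N+1)m^N$.

In either extension, the *core* is the set of efficient solutions with $r=0$.

**Lemma 3** *In Extension 2, distinct solutions have distinct values in each criterion. The efficient solutions outside the core are exactly $(x,b^ja^{N-j})$ with $j<N$ and $x\in F_j$. In both extensions, the core contains $X\times\{b^N\}$ and is connected in $\mathcal{EG}_1$.*

**Proof:** In Extension 1 the core is the vertex set of a face, so the last claim is clear. Consider Extension 2.

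As before, solutions with different $W$ are strictly and oppositely ordered by the two criteria. If two solutions agree in $W$ and in $m^Nr+\rho$, they have the same word and the same $w(x)$, so they coincide. This proves the first claim.

It follows that exactly one solution survives for each value of $W$. Among the efficient solutions of Extension 1 with that value, it is the one with the lexicographically first word. This gives the second claim and shows that $X\times\{b^N\}$ lies in the core.

Let $(x,z)$ be in the core, and let $i$ be the first position with $z_i\ne b$. Let $z^*$ arise from $z$ by replacing $z_i$ with $b$. Suppose $(x,z^*)$ is not efficient. Then some $(x',z')$ has the same $W$, has $r=0$, and has a lexicographically smaller word.

The word $z^*$ begins with $b^i$, so $z'$ does too. Replacing $z'_i$ by $z_i$ gives a solution that dominates $(x,z)$, a contradiction. Hence $(x,z^*)$ is in the core. Repeating this step leads to $X\times\{b^N\}$, which is connected. □

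**Lemma 4** *Suppose that $F_0=F$ and $F_1=\dots=F_{N-1}=R$, where $R\subseteq F$. Let $1\le k<N$. In either extension:*

1. *For $x\in F$, the distance in $\mathcal{EG}_k$ from $(x,a^N)$ to the core is at least the distance in $X_k[F]$ from $x$ to $R$.*
2. *$\mathcal{EG}_k$ is connected if and only if every $x\in F$ is joined to $R$ in $X_k[F]$.*

**Proof:** On a path from $(x,a^N)$ to the core, take the first solution $(x',z)$ with $z\ne a^N$. Since $k<N$, the word $z$ still contains a letter $a$. By Lemmas 2 and 3, $x'\in R$. Projecting the path up to this point to $X$ proves 1, and also the necessity in 2.

For sufficiency, paths in $X_k[F]$ lift to $F\times\{a^N\}$. Thus every efficient solution outside the core is joined to an efficient $(x,z)$ with $x\in R$ and $z\in\{a,b\}^N$. Changing the letters $a$ to $b$ from left to right gives a path of efficient solutions into the core. □

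### 2.3 Universality

A *coNP description* of $F\subseteq X$ is a Boolean circuit $\Gamma$ such that

$$F=\{x\in X:\ \Gamma(x,\eta)=1\text{ for all }\eta\}.$$

Every family has such a description, although it may be large.

**Lemma 5** *Suppose that membership in $X$ can be tested, and linear functions can be optimized over $X$, in polynomial time. Given coNP descriptions of $F,R\subseteq X$ and a fixed $k$, one can compute in polynomial time data for Extension 1 with $N>k$, $w$ injective, $F_0=F$ and $F_j=R$ for $j\ge1$.*

**Proof:** For $x\in X$, let $\bar x\in X$ be a solution at maximum Hamming distance from $x$, chosen by a fixed polynomial algorithm. We first claim that

$$x,y,y'\in X\ \text{ and }\ y-y'=x-\bar x\quad\Longrightarrow\quad y=x. \tag{3}$$

The Hamming distance from $x$ is given on $\{0,1\}^E$ by an affine function $\ell$. Since $y'=y+\bar x-x$, we get $\ell(y')=\ell(y)+\ell(\bar x)$. The maximality of $\ell(\bar x)$ forces $\ell(y)=0$, which proves (3).

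Let $\Gamma_0$ and $\Gamma_1$ describe $F$ and $R$. Build a polynomial-size NAND circuit with inputs $x$, $\eta$ and a bit $\theta$. It computes $\bar x$ when $x\in X$, and it accepts exactly when $x\in X$ and $\Gamma_\theta(x,\eta)=0$.

Introduce a binary variable for each input and each gate, and a binary slack variable for each gate. The relation $\xi_3=\mathrm{NAND}(\xi_1,\xi_2)$ holds exactly when

$$\xi_1+\xi_2+2\xi_3-\xi_4=2$$

for some value of the slack $\xi_4$. Add equations that require acceptance and fix the value of $\theta$. We obtain systems $L\xi=f^\theta$ in $\xi\in\{0,1\}^p$, for $\theta=0,1$, with the same matrix $L$.

Let $P\xi$ be the difference between the variables for $x$ and those for $\bar x$. Then

$$\{P\xi:\ L\xi=f^0\}=\{x-\bar x:\ x\in X\setminus F\},$$

and the same holds with $f^1$ and $R$.

Choose $N=\max\{p,k\}+1$ and $w(y)=(y,0)$. Put

$$K_0=\{(0,-f^0)\},\qquad K_j=\{(0,-f^1)\}\quad(j\ge1).$$

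For $1\le i\le p$, let $A_{i+1}=\{0,(P_i,L_i)\}$, where $P_i$ and $L_i$ are the $i$-th columns. Let any remaining $A_i$ be $\{0\}$.

By (1), $y\notin F_0$ if and only if $y-y'=x-\bar x$ for some $y'\in X$ and $x\in X\setminus F$. By (3) this implies $y\notin F$. Conversely, for $y\notin F$ we may take $x=y$ and $y'=\bar y$. Hence $F_0=F$. The same argument gives $F_j=R$ for $j\ge1$. □

**Theorem 2** *Let $X$ be the set of spanning trees of a connected graph $G$, or the set of source–sink paths of an acyclic digraph $G$. Let $F\subseteq X$ have a coNP description $\Gamma$. In time polynomial in the sizes of $G$ and $\Gamma$, one can attach a chain to $G$, choose a word $z^*$, and choose two positive integer costs on the whole extended graph, such that:*

1. *The unsupported efficient solutions are exactly $F\times\{z^*\}$.*
2. *The supported solutions are the vertices of a face of the polytope, and they form a connected component of $\mathcal{EG}_1$.*

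*Thus $\mathcal{EG}_1$ is the disjoint union of a connected graph and a copy of $X_1[F]$. This last statement can also be achieved, in polynomial time, with costs under which no two feasible solutions agree in either criterion.*

**Proof:** Apply Lemma 5 with $R=\emptyset$ and put $z^*=a^N$. Lemma 2 gives the efficient and the supported solutions. Every word in the core differs from $a^N$ in $N\ge2$ bundles, so no edge joins the two parts. For the final assertion use Extension 2 and Lemma 3. All costs have polynomially many digits. □

The class of families in Theorem 2 cannot be enlarged. A dominating solution certifies inefficiency, and supportedness can be tested in polynomial time. For the latter, write the optimality conditions as linear inequalities in $\lambda$, using exchanges for trees and node potentials for paths. The unsupported efficient solutions of any instance therefore have a coNP description of polynomial size.

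**Corollary 1** *For every finite graph $H$ there is a bicriteria shortest path instance whose efficiency graph is the disjoint union of $H$ and a connected graph.*

**Proof:** Create a node for every pair of distinct nonadjacent vertices of $H$, and order these nodes linearly. For each vertex $v$ of $H$, create a source–sink path $P_v$ with its own arcs. It visits, in this order, the nodes of the pairs containing $v$.

The paths $P_u$ and $P_v$ are adjacent exactly when they have no inner node in common, that is, when $uv$ is an edge of $H$. Apply Theorem 2 to $F=\{P_v:v\in V(H)\}$. □

The next corollary contrasts with the topological theorems for convex problems.

**Corollary 2** *For every finite simplicial complex $\Delta$ there is a bicriteria spanning tree instance with the following property. The union of the faces of the polytope that have only efficient vertices is the disjoint union of a polytope and a space homeomorphic to $\Delta$.*

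**Proof:** Let $\Delta$ have $n$ vertices. A chain of $n$ bundles with two options each has the cube $[0,1]^n$ as its polytope. Let $F$ consist of the incidence vectors of the nonempty faces of $\Delta$. The faces of the cube with all vertices in $F$ have the union

$$\{y\in[0,1]^n:\ \max_i y_i=1,\ \operatorname{supp}y\in\Delta\}.$$

The map $y\mapsto y/\sum_i y_i$ is a homeomorphism from this set onto $\Delta$. Now apply Theorem 2. Since the graph of a face is connected, no face with only efficient vertices meets both the core and $F\times\{z^*\}$. □

**Corollary 3** *For bicriteria spanning trees and acyclic shortest paths, with binary encoded costs, deciding whether an unsupported efficient solution exists is $\Sigma_2^p$-complete.*

**Proof:** Membership follows from the remark after Theorem 2. For hardness, take the cube as above. Then $F\neq\emptyset$ expresses $\exists x\,\forall\eta\ \Gamma(x,\eta)=1$, which is a $\Sigma_2^p$-complete question [14]. □

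### 2.4 Deciding Connectedness

By Lemma 4, it suffices to find sets $R\subseteq F$ for which it is hard to decide whether all of $F$ is joined to $R$. To obtain small costs, membership in these sets must depend on only a bounded number of small linear functions.

A *program* has a memory $u\in\{0,1\}^n$ and an explicitly listed set of states. A state $q$ is either *halting* or has an address $i(q)$. In the latter case a table specifies, from $q$ and the bit $u_{i(q)}$, the next state and the new value of that bit.

A *configuration* is a pair $C=(q,u)$. Let $T(C)\in\{0,1,\dots,\infty\}$ be the number of steps from $C$ until the program halts. The program is *terminating* if $T(C)<\infty$ for every configuration $C$.

The following lemma is a standard clock argument; compare [6].

**Lemma 6** *Deciding whether a program is terminating is PSPACE-hard, with $n$ given in unary.*

**Proof:** Take a deterministic polynomial-space machine that decides a language, and an input for it. Encode its configurations by $p$-bit strings, with initial string $\gamma_0$. Let $g$ be its successor function, which leaves halting configurations and invalid strings fixed. After $2^p-1$ steps from $\gamma_0$ the machine has halted.

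Consider the following iteration on pairs $(\gamma,\tau)$ with $0\le\tau<2^p$.

- If $\tau<2^p-1$, pass to $(g(\gamma),\tau+1)$.
- If $\tau=2^p-1$ and $\gamma$ is accepting, stop.
- Otherwise pass to $(\gamma_0,0)$.

Every orbit stops or reaches $(\gamma_0,0)$. Hence all orbits stop if and only if the machine accepts.

A program of polynomial size performs one iteration by a loop-free sequence of instructions. It evaluates a circuit gate by gate into scratch bits. It then halts, or copies the result and returns to its first state. From an arbitrary configuration it halts or reaches this first state, after which it follows the iteration correctly. □

Fix $k\ge1$ and a program. Define

$$v_i=(1,i,\dots,i^k),\qquad \sigma(u)=\sum_{i=1}^n u_iv_i .$$

Any $k+1$ of the vectors $v_i$ are linearly independent, by Vandermonde's determinant. Therefore

$$\sigma(u)=\sigma(u')\ \text{ and }\ u,u'\text{ differ in at most }k+1\text{ bits}\quad\Longrightarrow\quad u=u'. \tag{4}$$

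A *label* is a pair $(q,\sigma)$, where $q$ is a state and $\sigma\in\{0,\dots,n^{k+1}\}^{k+1}$. There are polynomially many labels, and we number them from $0$.

Let $X$ be the following chain of $h=k+1+n$ bundles.

- There are $k+1$ *control bundles*, whose options are the labels and a blank $\bot$.
- There are $n$ *memory bundles*, whose options are $0$, $1$, $*$ and $\bot$.

Consider a word with no blank and at most one star. Its memory part $y$ is *completed* by replacing the star, if there is one, by a bit. A label $(q,\sigma)$ *denotes* the configuration $(q,u)$ if $u$ is a completion of $y$ and $\sigma(u)=\sigma$. By (4), a label denotes at most one configuration.

Such a word is *valid* if each of its labels denotes a configuration, and the set of these configurations is one of the following:

- a single configuration;
- a configuration $(q,u)$ together with its successor, where $y$ has its star at position $i(q)$.

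We say that the word *carries* these configurations. The *idle word* of $(q,u)$ has memory part $u$ and all labels equal to $(q,\sigma(u))$. Let $F$ be the set of valid words, and let $R$ consist of those that carry a halting configuration.

**Lemma 7** *If the program is terminating, every word in $F$ is joined to $R$ in $X_1[F]$. For every program and every configuration $C$, the distance in $X_k[F]$ from the idle word of $C$ to $R$ is at least $T(C)$.*

**Proof:** A valid word is joined in $X_1[F]$ to the idle word of any configuration $C$ that it carries. To see this, replace its labels one at a time by the label of $C$, and then fill in the star, if there is one.

A nonhalting configuration $(q,u)$ and its successor are carried by a common valid word. Put a star at position $i(q)$ and use both labels, which is possible because $k+1\ge2$. These two observations prove the first claim.

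Next, two $k$-adjacent valid words carry a common configuration. They agree in at least one of the $k+1$ control bundles, say with label $(q,\sigma)$. Let this label denote $(q,u)$ in one word and $(q,u')$ in the other. The vectors $u$ and $u'$ can differ only where the memory parts differ or where both have their star. These are at most $k+1$ positions, so $u=u'$ by (4).

Finally, two configurations carried by one word have values of $T$ that are both infinite or differ by at most one. The idle word of $C$ carries only $C$, and a word in $R$ carries a configuration with $T=0$. Hence a path of length $\ell$ between them implies $T(C)\le\ell$. □

**Lemma 8** *For fixed $k$, one can compute in polynomial time data for Extension 1 with $N=k+1$, $F_0=F$ and $F_j=R$ for $j\ge1$, such that all costs are polynomially bounded integers.*

**Proof:** Let $w(x)\in\mathbb Z^{2k+5}$ record, in this order:

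- the label number in each control bundle, counting a blank as $0$;
- the vector $\sigma_0=\sum_{i:\,y_i=1}v_i$;
- the number of stars and the sum of their positions;
- the number of blanks.

This map is linear. Every blank has weight $e=(0,\dots,0,1)$, and every bundle has an option of weight zero.

Membership in $F$ and in $R$ depends only on $w(x)$. Indeed, $w(x)$ shows whether the word has no blank and at most one star. In that case it gives the labels and the position $i$ of the star.

Without a star, a label $(q,\sigma)$ denotes a configuration exactly when $\sigma=\sigma_0$. With a star, it does so exactly when $\sigma=\sigma_0+\beta v_i$ for some $\beta\in\{0,1\}$, and then $\beta$ is the missing bit. This information suffices to check the successor condition.

Put $A_i=\{0\}$ for all $i$, and let

$$K_0=\{e\}\ \cup\ \{w(x)-he:\ x\notin F,\ x\text{ has no blank}\}.$$

Define $K_j$ for $j\ge1$ in the same way with $R$ in place of $F$. We verify that $F_0=F$; the argument for $R$ is identical.

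If $x$ has a blank, replacing it by an option of weight zero shows that $w(x)\in w(X)+e$. Hence $x\notin F_0$.

If $x$ has no blank, then $w(x)\notin w(X)+e$. An equation $w(x)=w(x')+w(x'')-he$, with $x''$ free of blanks, forces $x'=\bot^h$ by its last coordinate. It then reads $w(x)=w(x'')$. Such an equation holds for some $x''\notin F$ if and only if $x\notin F$. Thus $F_0=F$.

The set $w(X)$ lies in a box of fixed dimension and polynomial side length. Dynamic programming lists it, with one representative word for each element. Hence the sets $K_j$ can be computed in polynomial time. Since $d$ and $N$ are fixed and $U$ is polynomially bounded, the costs (2) are polynomially bounded. □

**Theorem 3** *For every fixed $k\ge1$, deciding whether $\mathcal{EG}_k$ is connected is PSPACE-complete for the bicriteria spanning tree problem and for the bicriteria acyclic shortest path problem. Hardness holds on simple cactus graphs of maximum degree three and on series-parallel digraphs, respectively, under either one of these restrictions:*

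1. *The costs are positive integers written in unary.*
2. *The costs are positive integers written in binary, and no two feasible solutions agree in either criterion.*

**Proof:** Efficiency and $k$-adjacency can be tested in polynomial space by enumeration. Savitch's theorem [12] then decides reachability for each pair of efficient solutions. Thus the problem is in PSPACE.

For hardness, start with a program and form $X$, $F$ and $R$ as above. For restriction 1, use Lemma 8 and Extension 1. For restriction 2, note that $F$ and $R$ have polynomial-size circuits, and use Lemma 5 and Extension 2.

By Lemmas 4 and 7, in both cases $\mathcal{EG}_k$ is connected if and only if the program is terminating. The whole instance is a chain whose bundles have at least three options. Section 2.1 and Lemma 6 complete the proof. □

For the instances in restriction 1, dynamic programming finds all nondominated points in polynomial time. It also tests efficiency in polynomial time. The difficulty lies entirely in how the efficient solutions are joined, and it persists when they are known to be connected.

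**Theorem 4** *Fix $k\ge1$. For every $n$ there are bicriteria spanning tree and shortest path instances, with unary costs and of size polynomial in $n$, with the following properties:*

1. *$\mathcal{EG}_1$ is connected.*
2. *Some nondominated point is attained by a single solution, and this solution has distance at least $2^n$ in $\mathcal{EG}_k$ from every supported solution.*

**Proof:** Use a binary counter with states $q_1,\dots,q_{n+1}$, where $q_{n+1}$ is halting. For $i\le n$, state $q_i$ addresses bit $i$. On reading $1$ it writes $0$ and passes to $q_{i+1}$. On reading $0$ it writes $1$ and passes to $q_1$. The program is terminating, and $T(q_1,0^n)\ge2^n$.

Apply Lemma 8 and Extension 1. Lemmas 4 and 7 show that $\mathcal{EG}_1$ is connected. Let $x$ be the idle word of $(q_1,0^n)$. The same lemmas show that $(x,a^N)$ has distance at least $2^n$ in $\mathcal{EG}_k$ from the core. By Lemma 2, the core is the set of supported solutions.

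A solution with the same costs as $(x,a^N)$ has the same $r$ and $W$. It is therefore $(x',a^N)$ with $w(x')=w(x)$. Then $x'$ has the same labels as $x$ and contains no blank, no star and no $1$. Hence $x'=x$. □

### 2.5 Other Definitions of Adjacency

Lemma 1 also bears on the question in [4] whether a different adjacency can guarantee connectedness.

**Theorem 5** *Consider a chain of $N\ge2$ bundles with $m\ge2N+3$ options each. Let $\mathcal N$ be any undirected graph on its $m^N$ words, fixed independently of the costs. If the efficient words induce a connected subgraph of $\mathcal N$ for every pair of costs, then every word has at least*

$$\left(\frac{m-1}{2N+2}\right)^{N}$$

*neighbours in $\mathcal N$.*

**Proof:** Fix a word $z$ and give each of its options the cost $(1,1)$. In each bundle independently, select a uniformly random set of $|S|=2N+2$ other options. Give them the costs $((N+1)s,-(N+1)s)$, one for each $s\in S$. Give all remaining options the cost $(2,2)$, so that they occur in no efficient word.

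As in Lemma 2, a word is efficient exactly when it has the fewest options of $z$ among the words with the same sum of the values $s$. By Lemma 1(1), every word that mixes options of $z$ with selected options is dominated. By Lemma 1(2), $z$ is efficient. The other efficient words are those consisting entirely of selected options.

For every outcome, one of these words must be a neighbour of $z$. A fixed word consists of selected options with probability at most $((2N+2)/(m-1))^N$. The union bound gives the claim. □

For any $\varepsilon>0$ and fixed $N$, the bound exceeds $|X|^{1-\varepsilon}$ once $m$ is large. It does so also with $m=N^{c}$, for any fixed integer $c>1/\varepsilon$ with $c\ge2$, once $N$ is large. In the second case the neighbourhoods are superpolynomial in the size of the graph.

## 3 Conclusions and Future Research

Theorem 2 shows that, apart from one supported component, two linear criteria can reproduce any family of trees or acyclic paths together with its adjacencies. By Theorem 3, neither connectedness nor disconnectedness of the efficiency graph has polynomially checkable certificates, unless NP = PSPACE. Theorem 4 shows that connectedness alone does not make a search through efficient solutions polynomial, even when there are only polynomially many nondominated points.

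The hardness and distance bounds transfer to any problem that can represent chains. For the assignment problem, represent a bundle with $m$ options by $m$ internally disjoint paths of length three between two nodes. This bipartite graph has exactly $m$ perfect matchings, and they are pairwise adjacent.

Three questions remain. First, our bundles have more than two options, and we have not proved a universality theorem for the unconstrained problem $X=\{0,1\}^n$. Second, the constructions use finely tuned costs, so they say nothing about the random instances on which neighbourhood search performed well in [4, 7]. Third, unsupported solutions are often sought only to approximate the nondominated set, as in [5, 9]. It would be useful to know when a prescribed approximation can be reached by short paths of efficient solutions.
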